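# The inferential power of convex relaxations in mixed logical-linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixed logical-linear program can discover that the constraints enforced at a node are inconsistent either by logic processing or by solving a relaxation. This paper asks how much the second method can achieve. It considers $N$ conditional constraints drawn from a fixed finite family of relations on a finite domain, equality included, and relaxations that are fixed before the search begins. A relaxation may have any number of auxiliary variables, coefficients of any size, and arbitrary convex constraints, each involving at most $N^{1-\varepsilon}$ linear forms. If the family has bounded width, unit resolution on polynomially many clauses detects every inconsistency. For every other family there are instances on which any such relaxation needs more than $2^{N^\delta}$ constraints, branching variables or search tree leaves, where $\delta>0$ depends on $\varepsilon$ and the family. This holds even for parity constraints, which logic processing decides in polynomial time. The exponent $1-\varepsilon$ cannot be replaced by 1.

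## 1. Introduction

Mixed logical-linear programming (MLLP), as developed by Hooker and Osorio [16], treats a logical formula in two ways. The formula can be given to an inference algorithm, or it can be replaced by a relaxation in continuous variables. For clauses the two basic choices are equally strong: unit resolution finds a contradiction exactly when the traditional linear relaxation is infeasible [5].

This leaves open what better relaxations can do. Hooker and Osorio single out the relaxation of broader classes of formulas, especially those with multivalued variables, as an important research question. They also propose a nonlinear version of MLLP, and they suggest that logic processing can draw inferences that the traditional approach cannot.

It is shown here that, for any fixed finite family of multivalued constraints, a very large class of convex relaxations has the same worst-case reach as unit resolution.

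### 1.1. General form of a relaxation

Let $\Gamma$ be a finite set of relations on a finite domain, and consider the system

$$y_j\rightarrow C_j(h),\qquad j=1,\dots,N. \tag{1}$$

Each $y_j$ is an atomic proposition, and each $C_j$ applies a relation of $\Gamma$ to some of the discrete variables $h$. A *selection* $J\subset\{1,\dots,N\}$ is *infeasible* if the constraints $C_j$, $j\in J$, have no common solution. A vector $y\in\{0,1\}^N$ is *feasible* if (1) holds for some $h$.

A *relaxation with $S$ blocks of dimension $r$* is a system in real variables $(y,x)$ consisting of any number of linear equations and the constraints

$$L_i(y,x)\in K_i,\qquad i=1,\dots,S. \tag{2}$$

Here $L_i$ is an affine map into a space of dimension at most $r$, and $K_i$ is any convex set. Some $m$ coordinates of $(y,x)$ are designated *branching variables*. The only requirement is that every feasible $y$ extend to a solution $(y,x)$ in which the branching variables are 0 or 1. There is no limit on the length of $x$ or the size of the coefficients, and the sets $K_i$ need not be computationally tractable.

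### 1.2. Refutation of a selection

A *search tree for $J$* fixes $y_j=1$ for $j\in J$ at its root. It branches on branching variables until the relaxation, with the fixed values, is infeasible at every leaf. The relaxation is *complete* if the root alone suffices for every infeasible selection.

One block of dimension $N$ always gives a complete relaxation. The convex hull of the feasible vectors meets a face of the unit cube only if that face contains a feasible vector. The question is whether smaller blocks, linked by auxiliary variables, can have the same effect.

### 1.3. Aim of this paper

The family $\Gamma$ has *bounded width* if every unsatisfiable set of its constraints can be refuted by reasoning about a bounded number of variables at a time. Section 4.1 states the rules. Horn clauses of bounded length and two-literal clauses have bounded width. Parity constraints and general three-literal clauses do not.

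**Theorem 1.** *Let $\Gamma$ be a finite set of relations on a finite domain that includes equality.*

(a) *If $\Gamma$ has bounded width, then for every system* (1) *there are $N^{O(1)}$ Horn clauses, in $y$ and new propositions, that exclude no feasible $y$ and from which unit resolution refutes every infeasible selection. Their linear relaxation is complete.*

(b) *Otherwise, for every $\varepsilon\in(0,1)$ there is a $\delta>0$ and, for infinitely many $N$, a system* (1) *with the following property. For every relaxation with at most $2^{N^\delta}$ blocks of dimension at most $N^{1-\varepsilon}$ and at most $2^{N^\delta}$ branching variables, some infeasible selection has no search tree with at most $2^{N^\delta}$ leaves. In particular, no such relaxation is complete.*

No complexity assumption is needed. For parity constraints, Gaussian elimination decides every selection in polynomial time. It is therefore a fast form of logic processing that these relaxations cannot imitate, even with the help of branching.

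### 1.4. Previous work

Completeness is a version, with auxiliary variables, of the LP-consistency of Davarnia and Hooker [8]. The corresponding question for unit resolution is one of monotone circuit size, as Bessiere et al. [4] showed. Göös et al. [13] proved an exponential monotone circuit bound for parity constraints. The theory of bounded width is due to Feder and Vardi [10] and Barto and Kozik [1].

The linear case $r=1$ is the setting of the monotone linear programs of de Oliveira Oliveira and Pudlák [23] and the separation complexity of Hrubeš [17], who asked for superpolynomial lower bounds. Sheshadri [28] recently proved exponential bounds for circuits of monotone linear programs when the bit length of the data is charged. See also Part [24] for recent nonnegative rank bounds.

No priority is claimed for $r=1$. The contribution here is the treatment of arbitrary convex blocks of nearly full dimension, and the resulting dichotomy. A bound for linear programs does not yield this by substitution. A single block may require $2^{\Omega(r)}$ inequalities in any extended formulation [27], which is far more than $2^{N^\delta}$.

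### 1.5. Other approaches

Many lower bounds are known for extended formulations, beginning with Yannakakis [30]. They cover products of small semidefinite cones [9], as well as linear and semidefinite approximations of constraint satisfaction problems [18–20,29]. These results concern relaxations that describe a hull or certify an objective value to a prescribed accuracy. A complete relaxation need only miss certain faces of the cube, and it may miss them by an arbitrarily small amount. An argument that loses a fixed additive error therefore does not apply.

The proof below does borrow from this literature and its neighbors. The instances are lifted Tseitin systems, as in [12]. The test function is a variant of Grigoriev's [15], and the choice of cells follows [14,19]. Lemma 1 is a quantitative form of the rank method of Razborov [26] and Pitassi and Robere [25]. The rescaling and projection arguments come from [6,7,11].

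### 1.6. Outline of the paper

Section 2 illustrates the model and constructs the hard instances. Section 3 turns search trees into algebraic identities and proves a lower bound for such identities. Section 4 proves Theorem 1, and Section 5 discusses its scope.

## 2. Modeling examples

Fix one extension $(y,x)$ of each feasible $y$, and let $P$ be the resulting finite set. A constraint can be added to the relaxation whenever it holds on $P$.

### 2.1. Disjunctions and nonlinear constraints

A linear inequality is a block of dimension 1. So is an inequality enforced by a 0–1 variable, since a large enough big-$M$ coefficient is valid on $P$. Branching on any list of two-term linear disjunctions, fixed in advance, is therefore covered by giving each disjunction its own branching variable.

The convex hull of a disjunction in $r$ bounded variables is one block of dimension $r$. It implies all the elementary and optimal separating inequalities of [16] for that disjunction. Any convex nonlinear constraint in $r$ variables is also one block, as is a semidefinite constraint of order at most $\sqrt r$.

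### 2.2. Constraint propagation

Any constraint on $r$ branching variables can be represented by its convex hull. If a sound propagation algorithm for that constraint fixes a variable, the opposite branch is an infeasible leaf. Propagation of such constraints, however costly, thus adds at most $m$ leaves for each node of the search.

### 2.3. A system of congruences

Fix a prime $p$ and $\varepsilon\in(0,1)$. Choose $k$ so that $k-1$ is a prime congruent to 1 modulo 4 and, with $g=2\sqrt k$,

$$\lfloor k/(2p)\rfloor-g\ge k/(4p),\qquad k-2g-3\ge(1-\varepsilon)(k+1). \tag{3}$$

For infinitely many $n$ there is a simple $k$-regular graph $(V,E)$ on $n$ vertices whose second largest eigenvalue is at most $2\sqrt{k-1}$ [21]. Throughout, $n$ is sufficiently large in terms of the fixed data.

For $T\subset V$, let $E(T)$ be the set of edges meeting $T$, let $\partial T$ be the set with exactly one end in $T$, and let $e(T)$ be the number with both ends in $T$. The eigenvalue bound gives $2e(T)\le k|T|^2/n+2\sqrt k\,|T|$, so that

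$$e(T)\le g|T|\quad\text{whenever }|T|\le n/k. \tag{4}$$

By Petersen's theorem, $E$ splits into $k/2$ two-factors. Orient their cycles, and distribute the nonzero residues modulo $p$ as evenly as possible among the factors. Each edge then has a label $\lambda_e\ne0$, and each vertex has at least $\lfloor k/(2p)\rfloor$ outgoing edges with each nonzero label. Set

$$\mu=n^{2k+8},\qquad D=\lfloor n/(2k)\rfloor,\qquad d=\lfloor D/(20p)\rfloor,\qquad R=\tfrac12\mu^{k-2g-2}.$$

Write $[\mu]=\{1,\dots,\mu\}$. The unknowns are $b_{e,i}\in\mathbb Z_p$ for $e\in E$ and $i\in[\mu]$. For every vertex $v$ and every $\beta\in[\mu]^{E(v)}$ there is an equation

$$\sum_{e\text{ leaving }v}b_{e,\beta_e}-\sum_{e\text{ entering }v}b_{e,\beta_e}\equiv c_v\pmod p, \tag{5}$$

where $c_v=1$ at one vertex and $c_v=0$ elsewhere. There are $n\mu^k$ equations.

Let $A=[\mu]^E$, and let $B$ be the set of assignments $b$ to the unknowns. Each $a\in A$ selects one equation at each vertex, namely the one for which $\beta$ is the restriction of $a$. The selected equations sum to $0\equiv1$ and are therefore inconsistent.

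## 3. Relaxations

### 3.1. Surrogates for search trees

A *slack* of block $i$ is an affine function of $L_i(y,x)$ that is nonnegative on $P$. It is convenient to add a block 0 whose slacks are the nonnegative constants. For a conjunction $\tau$ of literals in the branching variables, let $[\tau]$ be its indicator function on $P$.

The following combines the Farkas lemma with the usual conversion of small trees into narrow proofs [3].

**Theorem 2.** *If $J$ has a search tree with at most $2^t$ leaves, where $t\ge0$ is an integer, then there are slacks $s_{i\tau}$ of block $i$ and real numbers $u_{j\tau}$ such that*

$$1+\sum_\tau\sum_{i=0}^S[\tau]\,s_{i\tau}=\sum_\tau\sum_{j\in J}u_{j\tau}[\tau](1-y_j)\quad\text{on }P, \tag{6}$$

*where $\tau$ ranges over conjunctions of at most $t+1$ literals.*

**Proof.** Let $\mathcal K_t$ be the convex cone of functions

$$\sum_{\tau,i}[\tau]s_{i\tau}-\sum_{\tau}\sum_{j\in J}u_{j\tau}[\tau](1-y_j)$$

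in which each $\tau$ has at most $t$ literals. At a given node, let $f$ be the function on $P$ that counts how many of the literals fixed by branching are false. It suffices to show that if the subtree at this node has at most $2^t$ leaves, then $Mf-1\in\mathcal K_{t+1}$ for some $M\ge0$. At the root $f=0$, which gives (6).

At a leaf, replace each $K_i$ by the polytope $\operatorname{conv}L_i(P)\subset K_i$. The system remains infeasible. By the Farkas lemma, on $P$ one has

$$-1=\sum_i s_i-\sum_{j\in J}u_j(1-y_j)-\sum_\ell u_\ell(1-\ell),$$

where $\ell$ ranges over the fixed literals. Hence $Mf-1\in\mathcal K_1$ for large $M$.

At an internal node, let $\ell$ be the literal whose branch has no more leaves than the other. By induction on the size of the subtree,

$$M(f+1-\ell)-1\in\mathcal K_t,\qquad M'(f+\ell)-1\in\mathcal K_{t+1}.$$

Multiply the first function by $\ell$ and add $M(1-\ell)f\in\mathcal K_2$. Since $t\ge1$, this gives $Mf-\ell\in\mathcal K_{t+1}$. Adding $M'$ times this function to the second one eliminates $\ell$. □

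The identities (6) for the selections $a\in A$ will form the rows of a matrix identity. Matrices below are indexed by $A\times B$, and their products are taken entrywise. Let $\theta_v(a,b)\in\mathbb Z_p$ be the left side minus the right side, evaluated at $b$, of the equation that $a$ selects at $v$. A *$v$-matrix* is a real matrix that vanishes wherever $\theta_v=0$.

**Theorem 3.** *There is no identity*

$$1+\sum_{i=1}^sF_i=\sum_{v\in V}G_v \tag{7}$$

*in which $s\le\mu^d/2$, each $F_i$ is a nonnegative matrix of rank at most $R$, and each $G_v$ is a $v$-matrix of rank at most $\mu^d$.*

Rank means ordinary rank. Nothing is assumed about the nonnegative rank of the $F_i$ or the size of their entries. The rest of this section proves the theorem.

### 3.2. A test function

Let $\omega$ be a primitive $p$th root of unity, and put

$$\xi_v=\sum_{j=1}^{p-1}\omega^{j\theta_v},\qquad \xi_T=\prod_{v\in T}\xi_v,\qquad \psi=\sum_{|T|\le D}\xi_T .$$

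Thus $\xi_v=p-1$ if $\theta_v=0$, and $\xi_v=-1$ otherwise. In particular $|\psi|\le p^n$.

The product $\xi_T$ is a sum of $(p-1)^{|T|}$ terms $\chi_j$, one for each $j\in\mathbb Z_p^V$ with support $T$. Up to a constant factor of modulus 1,

$$\chi_j(a,b)=\prod_{e\in E}\omega^{(j_{\mathrm{tail}(e)}-j_{\mathrm{head}(e)})\,b_{e,a_e}}. \tag{8}$$

Let $\mathbb E$ denote the average over $A\times B$. The next bound depends only on the norm of a sum, however much cancellation occurs among its terms.

**Lemma 1.** *If $Q=\sum_vQ_v$, where each $Q_v$ is a $v$-matrix and their ranks sum to at most $R'$, then*

$$(\mathbb E\,\psi Q)^2\le p^{3n}R'\mu^{-kD/(4p)}\;\mathbb E\,Q^2 .$$

**Proof.** Wherever $Q_v\ne0$ one has $\xi_v=-1$, so the terms $\xi_T$ and $\xi_{T\cup\{v\}}$ cancel for $v\notin T$, $|T|<D$. Therefore

$$\psi Q_v=Q_v\sum_{|T|=D,\ v\notin T}\xi_T .$$

The last sum consists of at most $p^n$ terms $\chi_j$, each with a support $T$ of size $D$.

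Let $Z(a,b)=\prod_e\omega^{-\lambda_eb_{e,a_e}}$. By (8), $Z\chi_j$ does not depend on $a_e$ if $e$ goes from a vertex $u\in T$ to a vertex outside $T$ and has label $j_u$. By (3) and (4), there are at least $(\lfloor k/(2p)\rfloor-g)D\ge kD/(4p)$ such edges. Thus $Z\chi_j$ has at most $|A|\mu^{-kD/(4p)}$ distinct rows. Rank is submultiplicative under entrywise products, so

$$\operatorname{rank}(Z\psi Q)\le p^nR'|A|\mu^{-kD/(4p)}.$$

The rows of $Z$ are distinct characters of $B$, and so $Z$ has operator norm $\sqrt{|B|}$. The trace norm of a matrix is at most the square root of its rank times its Frobenius norm. It follows that

$$\Big|\sum_{a,b}\psi Q\Big|=|\langle Z\psi Q,Z\rangle|\le\sqrt{\operatorname{rank}(Z\psi Q)}\cdot p^n\sqrt{|A||B|\,\mathbb E\,Q^2}\cdot\sqrt{|B|}.$$

Divide by $|A||B|$ and square. □

### 3.3. Rescaling

Large coefficients are dealt with by rescaling rows. The following is essentially the reweighting theorem of Cohen et al. [6].

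**Lemma 2.** *Let $W$ be a nonempty finite set and $U\subset\mathbb R^W$ a subspace of dimension at most $R$. There is a nonzero $\nu\ge0$ on $W$ such that the orthogonal projection $\Pi$ onto $\nu U=\{\nu f: f\in U\}$ satisfies $|\Pi_{aa'}|\le2R/|W|$ for all $a,a'$.*

**Proof.** The case $U=\{0\}$ is trivial. Otherwise write the members of $U$ as $a\mapsto\langle q_a,z\rangle$ with $z\in\mathbb R^{\dim U}$. Let $\eta=2R/|W|$ and $H(w)=\sum_aw_aq_aq_a^{\mathsf T}$. For $\zeta>0$, the function

$$\log\det(\zeta\,\mathrm{Id}+H(w))-\eta\sum_a\log w_a$$

attains its minimum on $(0,1]^W$. At the minimum,

$$w_a\,q_a^{\mathsf T}(\zeta\,\mathrm{Id}+H(w))^{-1}q_a\le\eta,$$

with equality if $w_a<1$. The left sides sum to at most $R$, so at least half of the $w_a$ equal 1. By the Cauchy–Schwarz inequality,

$$w_a\langle q_a,z\rangle^2\le\eta\,z^{\mathsf T}(\zeta\,\mathrm{Id}+H(w))z .$$

Take a limit point $w\ne0$ as $\zeta\to0$, and put $\nu=\sqrt w$. Then every $f\in\nu U$ satisfies $f(a)^2\le\eta\sum_{a'}f(a')^2$. Applied to column $a$ of $\Pi$, this gives $\Pi_{aa}\le\eta$. The other entries obey the same bound because $\Pi$ is positive semidefinite. □

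### 3.4. A single block

A *cell* is a pair $(I,\alpha)$ with $I\subset V$, $|I|\le d$ and $\alpha\in[\mu]^{E(I)}$. Its rows are the $a\in A$ that extend $\alpha$. There are at most $(1+n\mu^k)^d\le\mu^{(k+1)d}$ cells.

All rows of a cell select the same equations at the vertices of $I$. A column $b$ is *live* for the cell if it satisfies these equations. Every column is live for the *trivial* cell, which has $I=\emptyset$. Put $K=2R\mu^{kd}$.

**Lemma 3.** *Let $F\ge0$ have rank at most $R$, and let $W\subset A$ satisfy $|W|\ge\mu^{-d}|A|$. There are a cell and a nonzero weighting $\nu\ge0$, supported on the rows of the cell that lie in $W$, such that with $\sigma(b)=\sum_a\nu(a)F(a,b)$:*

(i) *$\nu(a)F(a,b)\le K\sigma(b)/|A|$ for all $a,b$;*

(ii) *$\sum_a\nu(a)F(a,b)\psi(a,b)\ge\frac34\sigma(b)$ for all live $b$ outside an exceptional set of size at most $2^{-n^2}|B|$.*

*If $|W|\ge|A|/2$, the cell is trivial.*

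**Proof.** Let $\kappa=k-g-1$. Among all $I$ with $|I|\le n/k$ and all $\alpha\in[\mu]^{E(I)}$, choose a pair that maximizes

$$\mu^{\kappa|I|}\,\frac{|\{a\in W: a\text{ extends }\alpha\}|}{|W|}.$$

The maximum is at least 1. Since $|E(I)|\ge(k-g)|I|$ by (4), it is at most $\mu^{-|I|}|A|/|W|$. Hence $|I|\le d$, and $I=\emptyset$ if $|W|\ge|A|/2$. The set $W'$ of rows in $W$ that extend $\alpha$ satisfies

$$|W'|\ge\mu^{-\kappa d}|W|\ge\mu^{-kd}|A|.$$

Apply Lemma 2 to the column space of $F$ restricted to $W'$, obtaining $\nu$ and $\Pi$. Every column of $\nu F$ is nonnegative and is fixed by $\Pi$. Each of its entries is therefore at most $2R/|W'|$ times its sum, which proves (i).

For $a\in W'$ and $T\subset V\setminus I$ with $1\le|T|\le D$, define

$$f_{a,T}(b)=\sum_{a'\in W'}\Pi_{aa'}\,\xi_T(a',b).$$

**Claim.** *For all but $2^{-n^2}|B|$ columns $b$, one has $|f_{a,T}(b)|\le n^{-2|T|}$ for all such $a$ and $T$.*

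*Proof of Claim.* Since $|I\cup T|\le 2D\le n/k$, the choice of $(I,\alpha)$ implies that at most a fraction $\mu^{-\kappa|T|}$ of $W'$ takes any given values on $E(T)$. Group the rows of $W'$ by their values on $\partial T$. By (4), each group has at most $\mu^{-(k-2g-1)|T|}|W'|$ rows.

Fix a term $\chi_j$ of $\xi_T$. The coefficients in (8) are nonzero on $\partial T$, so rows of $\chi_j$ in different groups are orthogonal. Use norms with respect to the uniform distribution on $B$. The Cauchy–Schwarz inequality within each group, together with $\sum_{a'}\Pi_{aa'}^2=\Pi_{aa}\le2R/|W'|$, gives

$$\Big\|\sum_{a'}\Pi_{aa'}\chi_j(a',\cdot)\Big\|_2^2\le2R\,\mu^{-(k-2g-1)|T|}\le\mu^{-|T|}.$$

Summing over $j$ yields $\|f_{a,T}\|_2\le(p\mu^{-1/2})^{|T|}$.

The hypercontractive inequality [22, Chapter 10] states that if a real function $f$ of independent uniform $\mathbb Z_p$-valued variables is a sum of functions of at most $\ell$ variables each, then $\|f\|_q\le(pq)^{\ell/2}\|f\|_2$ for $q\ge2$. With $\ell=k|T|$ and $q=n^2$,

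$$\|f_{a,T}\|_q\le\big(p^{k/2+1}n^{-4}\big)^{|T|}\le n^{-3|T|}.$$

By Markov's inequality, $|f_{a,T}|>n^{-2|T|}$ on at most a fraction $n^{-n^2}$ of the columns. There are at most $|A|2^n=2^{O(n\log n)}$ pairs $(a,T)$, and the claim follows.

Now let $b$ be live and not exceptional. Because $\Pi$ is symmetric and fixes column $b$ of $\nu F$,

$$\Big|\sum_a\nu(a)F(a,b)\xi_T(a,b)\Big|=\Big|\sum_{a\in W'}\nu(a)F(a,b)f_{a,T}(b)\Big|\le n^{-2|T|}\sigma(b).$$

On the rows of the cell, $\xi_v(a,b)=p-1$ for $v\in I$. On these rows, therefore,

$$\psi=\sum_{T\subset V\setminus I,\ |T|\le D}\gamma_{|T|}\,\xi_T,\qquad \gamma_t=\sum_{I'\subset I,\ |I'|\le D-t}(p-1)^{|I'|}.$$

Since $|I|\le D$, one has $0\le\gamma_t\le\gamma_0=p^{|I|}$. The sum in (ii) is then at least

$$p^{|I|}\Big(1-\sum_{t\ge1}n^tn^{-2t}\Big)\sigma(b)\ge\tfrac34\sigma(b).\qquad\square$$

### 3.5. Many blocks

Lemma 3 gives a different weighting for each matrix, but (7) is preserved only if all its terms are weighted alike. A common weighting can be obtained by duality, with no error term.

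**Lemma 4.** *Let $F_0=1$, and let $F_1,\dots,F_s$ be nonnegative matrices of rank at most $R$, where $s\le\mu^d/2$. There are a nonzero weighting $\rho\ge0$ on $A$, a set $B'$ containing at least half the columns, and for each $i$ a decomposition $\rho=\sum_c\rho_{ic}$ over the cells $c$, with the following properties.*

*Each $\rho_{ic}$ is nonnegative and supported on the rows of $c$, and the decomposition for $i=0$ uses only the trivial cell. If $b\in B'$ is live for $c$ and $\sigma_{ic}(b)=\sum_a\rho_{ic}(a)F_i(a,b)$, then*

$$\max_a\rho_{ic}(a)F_i(a,b)\le\frac{K\sigma_{ic}(b)}{|A|},\qquad\sum_a\rho_{ic}(a)F_i(a,b)\psi(a,b)\ge\tfrac12\sigma_{ic}(b). \tag{9}$$

**Proof.** Call $W\subset A$ *large for $i$* if $|W|\ge\mu^{-d}|A|$ when $i\ge1$, or $|W|\ge|A|/2$ when $i=0$. For each such pair take a weighting $\nu_{iW}$ from Lemma 3. Let $\mathcal C_i$ be the cone generated by the finitely many $\nu_{iW}$.

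Suppose that the cones $\mathcal C_i$ have no common nonzero point. Then the closed cone $\mathcal C_0\times\dots\times\mathcal C_s$ is disjoint from the compact convex set of tuples $(\rho,\dots,\rho)$ in which $\rho$ is a probability vector. Separation gives functions $\phi_i$ on $A$ such that

$$\langle\phi_i,\nu_{iW}\rangle\ge0\ \text{ for all }i,W,\qquad\sum_i\phi_i(a)<0\ \text{ for all }a.$$

The sets $W_i=\{a:\phi_i(a)<0\}$ cover $A$. Since $s\mu^{-d}\le1/2$, some $W_i$ is large for $i$. But $\nu_{iW_i}$ is nonzero and supported on $W_i$, so $\langle\phi_i,\nu_{iW_i}\rangle<0$. This is a contradiction.

Let $\rho$ be a common nonzero point, and obtain $\rho_{ic}$ by collecting the generators of $\mathcal C_i$ that belong to cell $c$. The first inequality in (9) follows by adding instances of Lemma 3(i). The second requires care, because each generator has its own exceptional set.

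Fix $i$ and $c$, and write $\rho_{ic}=\sum_l\nu_l$, where the $\nu_l$ are positive multiples of generators. Let $\sigma_l$ and $B_l$ be their column sums and exceptional sets. If $\sigma_{ic}$ is identically zero there is nothing to prove. Otherwise put

$$\pi_l=\max\{\sigma_l(b)/\sigma_{ic}(b):\sigma_{ic}(b)>0\}.$$

The probability vectors $(\sigma_l(b)/\sigma_{ic}(b))_l$ span a space of dimension at most $R$. Choose among them a basis of maximum volume. By Cramer's rule, each of these vectors has coefficients in $[-1,1]$ with respect to the basis. Thus $\pi_l$ is at most the sum of the $l$th coordinates of the basis vectors, and $\sum_l\pi_l\le R$.

For a live column $b$, Lemma 3(ii) and $|\psi|\le p^n$ give

$$\sum_a\rho_{ic}(a)F_i(a,b)\psi(a,b)\ge\Big(\tfrac34-(p^n+1)\sum_{l:\,b\in B_l}\pi_l\Big)\sigma_{ic}(b).$$

The inner sum has mean at most $R\,2^{-n^2}$ over $B$. So (9) fails on at most a fraction $4(p^n+1)R\,2^{-n^2}$ of the columns. There are at most $\mu^{(k+2)d}=2^{O(n\log n)}$ pairs $(i,c)$. Deleting the failing columns for all of them leaves at least half of $B$. □

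### 3.6. The lower bound

**Proof of Theorem 3.** Suppose that (7) holds, and apply Lemma 4. Define

$$Q'(a,b)=\sum_{i=0}^s\ \sum_{c:\ b\text{ live for }c}\rho_{ic}(a)F_i(a,b).$$

The term $i=0$ equals $\rho(a)$, so every column of $Q'$ has a positive sum. Obtain $Q$ by scaling each column in $B'$ to have mean 1 and setting the other columns to zero. By (9), $0\le Q\le K$, and

$$\mathbb E\,Q^2\le K,\qquad\mathbb E\,\psi Q\ge\tfrac14 .$$

On the other hand, multiplying (7) by $\rho(a)$ shows that

$$Q'(a,b)=\sum_v\rho(a)G_v(a,b)-\sum_i\ \sum_{c:\ b\text{ not live for }c}\rho_{ic}(a)F_i(a,b).$$

For each cell $c=(I,\alpha)$, classify the columns that are not live by the first $v\in I$ whose equation they violate. The part of $\rho_{ic}F_i$ on the class of $v$ is a $v$-matrix of rank at most $R$. Column scaling preserves both properties. So $Q$ satisfies the hypothesis of Lemma 1 with

$$R'=n\mu^d+nR\mu^{(k+2)d}\le2nR\mu^{(k+2)d}.$$

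Using $4R^2\le\mu^{2k}$ and $(2k+2)d\le kD/(5p)$, that lemma gives

$$\tfrac1{16}\le4nR^2p^{3n}\mu^{(2k+2)d-kD/(4p)}\le n\,p^{3n}\mu^{2k-kD/(20p)}.$$

Since $kD\ge n/2-k$ and $\mu\ge n$, the right side tends to zero as $n$ grows. This is a contradiction. □

## 4. Logic processing

### 4.1. Bounded width

Fix an integer $\ell$ no smaller than any arity in $\Gamma$. For each assignment $\alpha$ of values to at most $\ell$ of the variables $h$, introduce a proposition $z_\alpha$ stating that $\alpha$ is excluded. Consider the Horn clauses

$$\begin{aligned}
&y_j\rightarrow z_\alpha&&\text{if }\alpha\text{ assigns all variables of }C_j\text{ and violates it},\\
&z_\alpha\rightarrow z_{\alpha'}&&\text{if }\alpha'\text{ extends }\alpha,\\
&\textstyle\bigwedge_u z_{\alpha\cup\{h_i=u\}}\rightarrow z_\alpha&&\text{if }|\alpha|<\ell\text{ and }\alpha\text{ does not assign }h_i,
\end{aligned} \tag{10}$$

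where $u$ ranges over the domain. The last rule is a multivalent resolution step on at most $\ell$ variables. By definition, $\Gamma$ has *bounded width* if, for some $\ell$, these rules derive $z_\emptyset$ from every infeasible selection in every system (1) [1,10].

**Proof of Theorem 1(a).** Take the clauses (10) together with $\neg z_\emptyset$. Only $O(N)$ discrete variables occur in (1), so there are $N^{O(1)}$ clauses. If $(y,h)$ satisfies (1), all of them hold when $z_\alpha$ is made true exactly for the $\alpha$ that disagree with $h$. Unit resolution carries out the rules (10) and hence refutes every infeasible selection. By [5], the linear relaxation is then infeasible as well. □

### 4.2. Unbounded width

Every other family can express congruences. The following is the bounded width theorem, in the formulation by primitive positive constructions surveyed in [2].

**Theorem 4** (Barto and Kozik [1]). *Suppose that $\Gamma$ includes equality and does not have bounded width. Then there are a prime $p$ and a translation of three-variable linear equations modulo $p$ of the following kind. Each unknown is replaced by a tuple of discrete variables of fixed length. Each equation is replaced by a bounded number of constraints from $\Gamma$, on the tuples of its unknowns and on variables private to that equation. Any set of equations is solvable if and only if the union of their translations is satisfiable.*

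**Proof of Theorem 1(b).** Take $p$ from Theorem 4 and construct the equations (5). Split each into three-variable equations by introducing private unknowns, and translate these. Each equation (5) thereby becomes a group of boundedly many constraints from $\Gamma$, which may be taken nonempty. A set of equations (5) is solvable exactly when the union of their groups is satisfiable.

Give every constraint in every group its own proposition $y_j$. This defines a system (1) with $n\mu^k\le N\le\mu^{k+1}$. Put

$$\delta=\frac1{3(k+1)(2k+8)},$$

so that $N^\delta\le n^{1/3}$.

Each $a\in A$ gives an infeasible selection $J_a$, the union of the groups of the equations it selects. Each $b\in B$ gives a feasible vector $y(b)$, equal to 1 exactly on the groups of the equations that $b$ satisfies.

Suppose that a relaxation obeys the bounds in Theorem 1(b), and that every $J_a$ has a search tree with at most $2^{N^\delta}$ leaves. Apply Theorem 2 to each $J_a$ with $t=\lceil n^{1/3}\rceil$. The number of conjunctions $\tau$ is at most

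$$\Lambda=(2m+1)^{t+1}=2^{O(n^{2/3})}.$$

Evaluate the identity (6) for $J_a$ at the point of $P$ that extends $y(b)$. The result is an identity of matrices on $A\times B$.

On the left, each pair $(i,\tau)$ contributes a nonnegative matrix. Its rows lie in the span of $[\tau]$ and the products of $[\tau]$ with the coordinates of $L_i$. By (3), its rank is at most

$$N^{1-\varepsilon}+1\le\mu^{k-2g-3}+1\le R .$$

On the right, let $G_v$ collect in row $a$ the terms whose index $j$ lies in the group selected by $a$ at $v$. Then $G_v$ is a $v$-matrix. Its rows lie in the span of the functions $[\tau](1-y_j)$, so its rank is at most $N\Lambda$.

Both $(S+1)\Lambda$ and $N\Lambda$ are $2^{O(n^{2/3})}$, whereas $\mu^d=2^{\Omega(n\log n)}$. This contradicts Theorem 3. □

## 5. Conclusions

For conditional constraints from a fixed finite family that includes equality, the worst-case choice between relaxation and logic processing can be summarized as follows.

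- If the family has bounded width, no relaxation is needed to detect inconsistency. Unit resolution on a polynomial-size reformulation suffices.
- Otherwise, polynomially many convex constraints of dimension $N^{1-\varepsilon}$ do not suffice, whatever auxiliary variables and coefficients are used. A polynomial amount of branching does not change this.
- Congruences fall in the second case although they are easy to solve. They are best kept in logical form and given their own inference algorithm.

The theorem is asymptotic, and the exponent $\delta$ obtained is small. It concerns the detection of inconsistency and says nothing against relaxations as a source of objective bounds.

Two restrictions should also be kept in mind. First, the relaxation and the branching variables are fixed before the selection is known. Learned clauses and cuts derived for a particular selection are not covered. Indeed, adding the selected equations modulo $p$ refutes each $J_a$ at once. Second, the proof uses only the dimension of a block, so it does not cover a single semidefinite constraint of large polynomial order. Whether such a constraint can give a complete relaxation for congruences is left open.
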